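# TRADING ACCURACY FOR SPARSITY WITH LIPSCHITZ LOSSES: SHARP COMPUTATIONAL THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bounded features an efficient algorithm needs in order to come within $\epsilon$ of a $k$-sparse linear predictor when the loss is convex and $\rho$-Lipschitz. All parameters other than $k$ and the data are fixed.

With $\ell_2$ regularization of strength $\lambda$, we find the exact threshold between randomized polynomial time and NP-hardness for every such loss that is a function of the residual. For the absolute loss it is $k(1+\frac1{\pi\lambda\epsilon})$. For the hinge loss, with $\lambda\le\frac12$ and $\epsilon<\frac18$, the threshold is $k(1+\frac1{4\pi\lambda\epsilon})$.

Without regularization, the two strong convexity assumptions of Shalev-Shwartz, Srebro and Zhang, imposed on a ball, lead to different powers of $\epsilon$. Under sparse strong convexity the worst-case threshold is asymptotic to $k\rho^2/(\pi\lambda\epsilon)$ as $\lambda\epsilon/\rho^2\to0$. Under strong convexity on the reference support only, it is asymptotic to $4k\rho^2\Delta/(\pi\lambda\epsilon^2)$ as $\epsilon/\Delta$ and $\lambda\Delta/\rho^2$ tend to zero, where $\Delta$ bounds the initial excess risk.

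## 1. Introduction

Support vector machines, least absolute deviations and quantile regression all use losses that are Lipschitz but not smooth. When features are costly, we would like to fit these models with few of them. Finding the best predictor with $k$ features is intractable, so we allow $Ck$ features and an excess risk $\epsilon$. Our goal is to determine which pairs $(C,\epsilon)$ can be attained efficiently.

We use the setting of Shalev-Shwartz, Srebro and Zhang [17]. Feature vectors lie in $[-1,1]^d$. The risk and the regularized risk of $w\in\mathbb R^d$ are

$$R(w)=\mathbb E_{(x,y)}[L(\langle w,x\rangle,y)],\qquad R_\lambda(w)=R(w)+\tfrac\lambda2\|w\|_2^2 .$$

**Assumption 1.1.** *The loss $L$ is nonnegative, and is convex and $\rho$-Lipschitz in its first argument. Its values and subgradients are efficiently computable.*

The bounds of [17] depend either on the $\ell_1$ norm of a reference vector $\bar w$ or on its sparsity $k$. The first kind is shown there to be tight, using distributions on which no sparse predictor is accurate. That argument cannot apply to the second kind, since $\bar w$ is itself sparse. A lower bound must be computational.

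For Lipschitz losses, [17] contains two different bounds of the second kind. Suppose that $R$ is $\lambda$-strongly convex on the support of $\bar w$, and let $\Delta=R(0)-R(\bar w)$. Corollary 2.3 of [17] gives $4k\rho^2\Delta/(\lambda\epsilon^2)$ features, whereas its Table 2.1 lists $k/(\lambda\epsilon)$. The table entry may be a misprint, but the question of which rate is attainable remains.

We show that each rate is optimal under a different assumption. With strong convexity on the support alone, the rate $1/\epsilon$ is NP-hard to attain. For small $\epsilon/\Delta$ and $\lambda\Delta/\rho^2$, the bound in the corollary can be improved asymptotically by a factor of $\pi$ and no more. With sparse strong convexity, or with regularization, the rate $1/\epsilon$ is attainable and optimal in the worst case. For regularized regression we determine the whole trade-off separately for each loss.

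### 1.1. Additional notation and definitions

We write $\|w\|_0$ for the size of the support of $w$, and $\mathbf 1$ for the all-ones vector. Throughout, $g$ is a standard Gaussian variable and $m=\mathbb E|g|=\sqrt{2/\pi}$. A *residual loss* has the form $L(a,y)=\ell(a-y)$ with $y\in\mathbb R$.

A Lipschitz function cannot be strongly convex on a whole line. For the unregularized risk we therefore restrict Definition 1.3 of [17] to a ball. The proof of Corollary 2.3 there needs no more than this.

**Definition 1.2 (Strong convexity).** *$R$ is $\lambda$-strongly convex on $F\subseteq[d]$ within radius $D$ if $R(w)-\frac\lambda2\|w\|_2^2$ is convex on $\{w:\operatorname{supp}(w)\subseteq F,\ \|w\|_2\le D\}$. It is $(n,\lambda)$-sparsely-strongly convex within radius $D$ if this holds whenever $|F|\le n$.*

An input consists of an integer $k\ge1$ and a distribution, given as a finite list of examples with their probabilities. The loss and the positive parameters $C,\epsilon,\lambda,\Delta,D$ are fixed, and $C>1$. Each theorem specifies an objective $f\in\{R,R_\lambda\}$ and a class of admissible reference vectors.

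**Definition 1.3 (Achievable and hard pairs).** *The pair $(C,\epsilon)$ is achievable if a randomized polynomial-time algorithm returns, with probability at least $2/3$, a vector $w$ such that $\|w\|_0\le Ck$ and $f(w)\le f(\bar w)+\epsilon$ for every admissible $\bar w$ with $\|\bar w\|_0\le k$. The pair is NP-hard if finding such a vector is NP-hard.*

An NP-hard pair admits no deterministic polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$, and is not achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 1.2. Outline

Section 2 gives three trade-offs and algorithms that attain them. Section 3 evaluates the first for specific losses. The matching lower bounds, which are our main contribution, appear in Section 4. Section 5 discusses earlier work and Section 6 lists open questions. The proofs are in the appendices.

## 2. Main Results

All three methods sparsify a dense vector at random. This adds nearly Gaussian noise to each prediction. The trade-offs differ in how much of the cost of this noise is offset by strong convexity.

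### 2.1. Regularized risk

Define

$$N(w)=\min\Big\{\sum_i \frac{w_i^2}{q_i}\ :\ q\in[0,1]^d,\ \sum_iq_i\le k\Big\},$$

with $0/0=0$. This is the square of the $k$-support norm [2]. It is convex, and $N(w)\ge\|w\|_2^2$, with equality when $\|w\|_0\le k$. Our first method minimizes $R+\frac\lambda2N$ and applies the following procedure, with $n$ slightly below $Ck$.

> **Algorithm 1** Threshold Sparsification
>
> INPUT: vector $w$, budget $n>0$
>
> if $\|w\|_0\le n$, let $\theta=0$ and output $\hat w=w$
>
> find $\theta>0$ such that the numbers $p_i=\min\{1,|w_i|/\theta\}$ sum to $n$
>
> independently for each $i$, let $\hat w_i=w_i/p_i$ with probability $p_i$, and $\hat w_i=0$ otherwise
>
> OUTPUT: $\hat w$

Gaussian noise of standard deviation $\sigma$ increases the loss by at most

$$\omega(\sigma)=\sup_{a,y}\ \big(\mathbb E\,L(a+\sigma g,y)-L(a,y)\big)\ \le\ m\rho\sigma .$$

On the other hand, spreading the weights over $Ck$ features makes $\|\hat w\|_2^2$ smaller than $N(w)$. The balance of these two effects is

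$$\epsilon_{\rm reg}(C)=\sup_{\sigma\ge0}\Big(\omega(\sigma)-\tfrac\lambda2(C-1)\sigma^2\Big)\ \le\ \frac{\rho^2}{\pi\lambda(C-1)} .$$

**Theorem 2.1.** *Let the objective be $R_\lambda$, with every $\bar w$ admissible. Then $(C,\epsilon)$ is achievable whenever $\epsilon>\epsilon_{\rm reg}(C)$.*

### 2.2. Sparse strong convexity

Without a regularizer, the corresponding relaxation is $R(w)+\frac\lambda2(N(w)-\|w\|_2^2)$. Sparse strong convexity does not make this function convex. We therefore maintain a dense iterate, but evaluate subgradients of $R$ only at sparsified copies of it.

> **Algorithm 2** Descent with Sparsified Subgradients
>
> PARAMETERS: $c\in(\sqrt C,C)$, $\gamma\in(0,1)$, step size $\eta$, integer $T$
>
> let $w^{(1)}=0$
>
> for $t=1,\dots,T$:
>
> 1. let $\Gamma_t=(N(w^{(t)})-\|w^{(t)}\|_2^2)/c$
> 2. draw $\hat w^{(t)}$ by Algorithm 1 with input $(w^{(t)},ck)$, repeating until $\|\hat w^{(t)}\|_0\le Ck$ and $\mathbb E_x|\langle \hat w^{(t)}-w^{(t)},x\rangle|\le(m+2\gamma)\sqrt{\Gamma_t}$
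> 3. let $v^{(t)}=\mathbb E[L'(\langle\hat w^{(t)},x\rangle,y)\,x]$, where $L'$ is a subgradient
> 4. let $G_t(w)=\langle v^{(t)}-\lambda\hat w^{(t)},w\rangle+\frac\lambda2N(w)$
> 5. obtain $w^{(t+1)}$ from $w^{(t)}$ by a subgradient step of size $\eta$ on $G_t$, projected onto $\{N\le D^2\}$
>
> OUTPUT: the vector $\hat w^{(t)}$ of least risk

**Theorem 2.2.** *Let the objective be $R$. Assume that $R$ is $((C+1)k,\lambda)$-sparsely-strongly convex within radius $D$, and call $\bar w$ admissible if $\|\bar w\|_2\le D$. Then $(C,\epsilon)$ is achievable whenever*

$$\epsilon>\epsilon_{\rm sparse}(C):=\frac{\rho^2}{\pi\lambda C}.$$

### 2.3. Strong convexity on the reference support

Under the weakest assumption, we minimize an $\ell_1$-penalized risk and apply Maurey's sampling procedure (Algorithm 1 of [17]).

**Theorem 2.3.** *Let the objective be $R$. Call $\bar w$ admissible if $R(0)-R(\bar w)\le\Delta$ and $R$ is $\lambda$-strongly convex on $\operatorname{supp}(\bar w)$ within radius $\|\bar w\|_2$. Then $(C,\epsilon)$ is achievable whenever*

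$$\epsilon>\epsilon_{\rm supp}(C):=\min_{0\le t\le1}\Big(2t\rho\sqrt{\frac{\Delta}{\pi\lambda C}}+(1-t)^2\Delta\Big).$$

Table 2.1 combines these results with the lower bounds of Section 4.

| Assumption | Loss | Threshold number of features | Range in which it is sharp |
|---|---|---|---|
| $\ell_2$ regularization | absolute | $k\big(1+\frac1{\pi\lambda\epsilon}\big)$ | all $\lambda,\epsilon$ |
| $\ell_2$ regularization | hinge | $k\big(1+\frac1{4\pi\lambda\epsilon}\big)$ | $\lambda\le\frac12,\ \epsilon<\frac18$ |
| sparse strong convexity | worst $\rho$-Lipschitz | $k\,\frac{\rho^2}{\pi\lambda\epsilon}$ | $\lambda\epsilon/\rho^2\to0$ |
| strong convexity on $\operatorname{supp}(\bar w)$ | worst $\rho$-Lipschitz | $k\,\frac{4\rho^2\Delta}{\pi\lambda\epsilon^2}$ | $\epsilon/\Delta\to0,\ \lambda\Delta/\rho^2\to0$ |

*Table 2.1. Summary of results.*

## 3. Examples

We now evaluate $\epsilon_{\rm reg}$ for several losses.

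*Absolute loss.* The supremum defining $\omega$ is attained at the kink, so $\omega(\sigma)=m\sigma$ and $\epsilon_{\rm reg}(C)=1/(\pi\lambda(C-1))$.

*Hinge and quantile losses.* Each is an affine function plus half of an absolute value. Hence $\omega(\sigma)=m\sigma/2$ and $\epsilon_{\rm reg}(C)=1/(4\pi\lambda(C-1))$.

*Power losses.* Fix $1<r<2$. Let $\ell(t)=|t|^r$ on $[-1,1]$, continued by its tangent lines. The derivative is Hölder continuous of order $r-1$, so $\omega(\sigma)=O(\sigma^r)$. Taking $a=y$ gives a matching bound for $\sigma\le1$. For fixed $\lambda$ and small $\epsilon$, the threshold is therefore $C=\Theta(\epsilon^{-(2-r)/r})$. Thus every exponent between $0$ and $1$ occurs.

The two extremes have a general description.

**Lemma 3.1.** *Let $\ell$ define a residual loss, and let $h\ge0$ be the largest jump of $\ell'$.*

*(a) $\epsilon_{\rm reg}(C)=0$ if and only if $\ell'$ is Lipschitz with constant $\lambda(C-1)$.*

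*(b) $C\,\epsilon_{\rm reg}(C)\to h^2/(4\pi\lambda)$ as $C\to\infty$.*

Theorem 2.9 of [17] gives a sparsity bound independent of $\epsilon$ for smooth losses. By part (a) and Theorem 4.1 below, no nonsmooth Lipschitz residual loss admits such a bound linear in $k$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. By part (b), the leading constant for a loss with kinks depends only on its sharpest kink.

## 4. Tightness

We begin with the regularized risk.

**Theorem 4.1.** *In the setting of Theorem 2.1, the pair $(C,\epsilon)$ is NP-hard whenever $\epsilon<\epsilon_{\rm reg}(C)$ and either*

*(a) $L$ is a residual loss, or*

*(b) $L$ is the hinge loss, $\lambda\le1/2$ and $\epsilon<1/8$.*

On a finite sample the absolute risk is piecewise linear, so it is not strongly convex. In the next two theorems we therefore allow the label of an example to be uniformly distributed on a given interval, which may be a single point. Formally, the label $y$ is the interval, and $L(a,y)$ is the average of $\rho|a-t|$ over $t\in y$. We call this the *absolute loss with uniform label noise*. It satisfies Assumption 1.1.

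**Theorem 4.2.** *Let $L$ be the absolute loss with uniform label noise. For every $\gamma\in(0,1)$ there is $C_0$ with the following property. For all $C\ge C_0$ and $\lambda>0$ there is $D$ such that $(C,(1-\gamma)\epsilon_{\rm sparse}(C))$ is NP-hard in the setting of Theorem 2.2. This holds even if $R$ is $\lambda$-strongly convex on all of $[d]$ within radius $D$.*

**Theorem 4.3.** *Let $L$ be the absolute loss with uniform label noise. For every $\gamma\in(0,1)$ there is $c_0>0$ with the following property. If $\lambda\Delta\le c_0\rho^2$, then for every $C>1$ the pair $(C,(1-\gamma)\epsilon_{\rm supp}(C))$ is NP-hard in the setting of Theorem 2.3. This holds even if $\bar w$ minimizes $R$ over $\mathbb R^d$.*

All three theorems follow from one construction, which does not depend on the loss. A combination of $s$ independent signs with total weight $B$ has standard deviation at least $|B|/\sqrt s$. We show that it is hard to get below Gaussian noise of this size, even when some $k$ of the features cancel exactly.

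**Theorem 4.4.** *Fix $C\ge1$, $\delta>0$ and $k_0$. Given a 3CNF formula, one can construct in polynomial time an integer $k\ge k_0$, a partition of $[d]$ into $k$ blocks, and an explicit distribution of vectors $z\in[-1,1]^d$, with the following properties.*

*(a) If the formula is satisfiable, there is a set $F$, with one index from each block, such that $\sum_{j\in F}z_j=0$ always.*

*(b) If it is not, then for every $s\in[k,Ck]$, every $w$ with $\|w\|_0\le s$, and every convex $\rho$-Lipschitz function $\varphi$,*

$$\mathbb E\,\varphi(\langle w,z\rangle)\ \ge\ \mathbb E\,\varphi(\sigma g)-\delta\rho\sigma,\qquad\text{where }\ \sigma=\frac{|\langle w,\mathbf 1\rangle|}{\sqrt s}.$$

Part (b) places no restriction on the signs or magnitudes of the weights. A variance bound alone would not suffice here, because a Lipschitz loss is insensitive to variance that is concentrated on a few examples.

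## 5. Related Work

### 5.1. Upper bounds

Axiotis and Sviridenko [4] improved the accuracy-independent bound of [17] for smooth objectives to one that is linear in the condition number. Combined with the smoothing in Lemma 2.5 of [17], their result already gives $O(k(1+\rho^2/(\lambda\epsilon)))$ features for $R_\lambda$. Theorem 2.1 adds the exact dependence on the loss. This smoothing argument does not directly give Theorem 2.2, since strong convexity of $R$ need not pass to the smoothed risk. Theorem 2.3 refines the sampling argument of [17] using the central limit theorem.

### 5.2. Relaxation and rounding

The norm in Section 2.1 is due to Argyriou, Foygel and Srebro [2]. The same relaxation, with randomized rounding, was studied by Pilanci, Wainwright and El Ghaoui [15] and by Xie and Deng [19]. Algorithm 1 is a standard unbiased sparsifier; see, for example, [18]. Updating a dense vector with gradients taken at a pruned copy appears in [13]. Our analysis of Algorithm 2 uses online gradient descent [20].

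### 5.3. Lower bounds

Sparse least squares is NP-hard [14], and remains hard with many extra features when no conditioning is assumed [9]. Chen, Ye and Wang [5] prove hardness for a broad class of losses, but do not determine a trade-off of the present kind.

The closest result is that of Lin, Mirrokni and Woodruff [12]. Under a form of the Small-Set Expansion Hypothesis, they rule out a sparsity overhead that is a sublinear power of the restricted condition number in least squares. Their result also controls the largest restricted eigenvalue, which plays no role here. We know of no earlier matching lower bound, even up to constants, for nonsmooth losses under strong convexity.

The use of Label Cover to obtain an exact threshold for a selection problem follows Feige [7]. It has been combined with central limit arguments for learning halfspaces [8] and for geometric problems [11]. Our unsatisfiable instances imitate the independent features used in Section 4 of [17].

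## 6. Discussion and future work

For Lipschitz losses, the two strong convexity assumptions of [17] differ by a factor asymptotic to $4\Delta/\epsilon$ in the number of features that efficient algorithms need, in the ranges of Table 2.1.

Our lower bounds fix the parameters and let $k$ grow with the input. They do not address accuracies that shrink polynomially with $k$. It also remains open to find the exact unregularized thresholds outside the asymptotic ranges of Table 2.1, and to extend Theorem 4.1 to all classification losses.

## References

[1] N. Alon, L. Babai, and A. Itai, *A fast and simple randomized parallel algorithm for the maximal independent set problem*, J. Algorithms, 7 (1986).

[2] A. Argyriou, R. Foygel, and N. Srebro, *Sparse prediction with the k-support norm*, NIPS, 2012.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998).

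[4] K. Axiotis and M. Sviridenko, *Sparse convex optimization via adaptively regularized hard thresholding*, JMLR, 22 (2021).

[5] Y. Chen, Y. Ye, and M. Wang, *Approximation hardness for a class of sparse optimization problems*, JMLR, 20 (2019).

[6] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola, *Bounded independence fools halfspaces*, SIAM J. Comput., 39 (2010).

[7] U. Feige, *A threshold of ln n for approximating set cover*, J. ACM, 45 (1998).

[8] V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu, *Agnostic learning of monomials by halfspaces is hard*, SIAM J. Comput., 41 (2012).

[9] D. Foster, H. Karloff, and J. Thaler, *Variable selection is hard*, COLT, 2015.

[10] L. Goldstein, *Bounds on the constant in the mean central limit theorem*, Ann. Probab., 38 (2010).

[11] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, *Bypassing UGC from some optimal geometric inapproximability results*, ACM Trans. Algorithms, 12 (2016).

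[12] H. Lin, V. Mirrokni, and D. P. Woodruff, *The condition-number barrier in sparse least squares*, arXiv:2608.02588, 2026.

[13] T. Lin, S. Stich, L. Barba, D. Dmitriev, and M. Jaggi, *Dynamic model pruning with feedback*, ICLR, 2020.

[14] B. Natarajan, *Sparse approximate solutions to linear systems*, SIAM J. Comput., 24 (1995).

[15] M. Pilanci, M. Wainwright, and L. El Ghaoui, *Sparse learning via Boolean relaxations*, Math. Program., 151 (2015).

[16] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998).

[17] S. Shalev-Shwartz, N. Srebro, and T. Zhang, *Trading accuracy for sparsity in optimization problems with sparsity constraints*, SIAM J. Optim., 20 (2010).

[18] J. Wangni, J. Wang, J. Liu, and T. Zhang, *Gradient sparsification for communication-efficient distributed optimization*, NeurIPS, 2018.

[19] W. Xie and X. Deng, *Scalable algorithms for the sparse ridge regression*, SIAM J. Optim., 30 (2020).

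[20] M. Zinkevich, *Online convex programming and generalized infinitesimal gradient ascent*, ICML, 2003.

## Appendix A. Proofs

In the upper bounds we may assume that $k$ exceeds any given constant, since otherwise all supports of size $k$ can be tried in polynomial time. A constant success probability suffices, because we can repeat and keep the best output that is sparse enough. Convex subproblems are treated as solved exactly; the strict inequalities in the theorems absorb small errors. We use Cantelli's inequality in the form

$$\mathbb EY^2\le V^2\quad\Longrightarrow\quad\Pr[Y\le\mathbb EY+\gamma V]\ge\gamma^2/2\qquad(V\ge0,\ 0<\gamma<1).\tag{A.1}$$

In each lower bound we exhibit two values that differ by more than $\epsilon$. For satisfiable formulas, an admissible reference vector has objective at most the smaller value. For unsatisfiable formulas, every vector of the permitted sparsity has objective at least the larger one. Evaluating an algorithm's output then decides satisfiability. The estimates have slack and depend continuously on the constants in the constructions, so these may be rounded to rationals.

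### A.1. Properties of Algorithm 1

**Lemma A.1.** *Let $\tau^2=\mathbb E\|\hat w-w\|_2^2$.*

*(i) $\mathbb E\hat w=w$ and $\tau^2\le n\theta^2$. The mean and variance of $\|\hat w\|_0$ are at most $n$.*

*(ii) Every outcome satisfies $\|\hat w\|_2^2\le N(w)-\theta^2(n^2/k-\|\hat w\|_0)$.*

*(iii) For $x\in[-1,1]^d$ and convex $\rho$-Lipschitz $\varphi$,*

$$\mathbb E\langle\hat w-w,x\rangle^2\le\tau^2,\qquad \mathbb E\varphi(\langle\hat w-w,x\rangle)\le\mathbb E\varphi(\tau g)+\rho\theta .$$

*Proof.* The case $\theta=0$ is immediate. Otherwise let $S=\{i:|w_i|\ge\theta\}$. Coordinates in $S$ are unchanged. Every other coordinate becomes $\theta\operatorname{sgn}(w_i)$ with probability $p_i$, and zero otherwise. This gives (i).

The variables $(\hat w_i-w_i)x_i$ are independent, centered and bounded by $\theta$, with total variance at most $\tau^2$. Hence (iii) follows from Lemma B.1.

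For (ii), let $E=\sum_{i\in S}(w_i^2-\theta^2)$, so that $\|\hat w\|_2^2=E+\theta^2\|\hat w\|_0$. For every $q$ in the definition of $N$, the bound $q_i\le1$ and the Cauchy–Schwarz inequality give

$$\sum_i\frac{w_i^2}{q_i}\ \ge\ E+\theta^2\sum_i\frac{p_i^2}{q_i}\ \ge\ E+\frac{\theta^2n^2}k .\qquad\square$$

If $n=ck$ with $c<C$, then (i) and Chebyshev's inequality give, for large $k$,

$$\Pr[\|\hat w\|_0>Ck]\le\gamma^2/4.\tag{A.2}$$

### A.2. Proof of Theorem 2.1

Fix $c\in(\sqrt C,C)$ and $\gamma\in(0,1)$. Let $w$ minimize $R+\frac\lambda2N$. The minimum value is at most $R_\lambda(\bar w)$. Run Algorithm 1 with $n=ck$, and put $\sigma=\theta\sqrt n$ and $Y=R(\hat w)-R(w)$.

By Lemma A.1, $\mathbb EY^2\le\rho^2\sigma^2$ and, for large $k$,

$$\mathbb EY\le\omega(\sigma)+\rho\theta\le\omega(\sigma)+\gamma\rho\sigma .$$

By (A.1) and (A.2), with probability at least $\gamma^2/4$ we have both $\|\hat w\|_0\le Ck$ and $Y\le\omega(\sigma)+2\gamma\rho\sigma$. On this event, Lemma A.1(ii) yields

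$$R_\lambda(\hat w)-R_\lambda(\bar w)\ \le\ \omega(\sigma)+2\gamma\rho\sigma-\tfrac\lambda2\,(c-C/c)\,\sigma^2 .$$

Since $\omega(\sigma)\le\rho\sigma$, the right side is negative outside a bounded range of $\sigma$, uniformly for $c$ near $C$. Its supremum therefore tends to $\epsilon_{\rm reg}(C)$ as $c\to C$ and $\gamma\to0$. $\square$

### A.3. Proof of Theorem 2.2

We first check that step 2 of Algorithm 2 ends quickly, omitting the index $t$. Taking expectations in Lemma A.1(ii) gives

$$c\,\Gamma\ \ge\ \tau^2+(c-1)n\theta^2\ \ge\ c\,\tau^2 .$$

Thus $\tau^2\le\Gamma$ and $\theta^2\le\Gamma/((c-1)k)$. Let $Y=\mathbb E_x|\langle\hat w-w,x\rangle|$. For large $k$, Lemma A.1(iii) gives $\mathbb EY^2\le\Gamma$ and $\mathbb EY\le(m+\gamma)\sqrt\Gamma$. By (A.1) and (A.2), each draw is accepted with probability at least $\gamma^2/4$. Since $c^2>C$, Lemma A.1(ii) shows that an accepted draw satisfies $\|\hat w\|_2^2\le N(w)\le D^2$.

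The norm $\sqrt N$ is at most $\sqrt d\,\|\cdot\|_2$. Hence the subgradients of $G_t$ on $\{N\le D^2\}$ have norm at most $\Lambda=\sqrt d(\rho+2\lambda D)$. This set contains $\bar w$. With $\eta=D/(\Lambda\sqrt T)$, projected subgradient descent satisfies

$$\sum_{t=1}^T\big(G_t(w^{(t)})-G_t(\bar w)\big)\le D\Lambda\sqrt T$$

for every sequence of convex functions with such subgradients [20]. Take $T=\lceil(D\Lambda/\gamma)^2\rceil$. Then some iteration has $G(w)\le G(\bar w)+\gamma$, and we consider that iteration.

The vectors $\hat w$ and $\bar w$ lie in the ball of radius $D$ and together use at most $(C+1)k$ features. Strong convexity and $N(\bar w)=\|\bar w\|_2^2$ give

$$\begin{aligned}R(\bar w)-R(\hat w)&\ge\langle v,\bar w-\hat w\rangle+\tfrac\lambda2\|\bar w-\hat w\|_2^2\\&=G(\bar w)-\langle v,\hat w\rangle+\tfrac\lambda2\|\hat w\|_2^2\\&\ge\langle v,w-\hat w\rangle+\tfrac\lambda2\|w-\hat w\|_2^2+\tfrac\lambda2c\,\Gamma-\gamma .\end{aligned}$$

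Since $|L'|\le\rho$, we have $|\langle v,w-\hat w\rangle|\le\rho Y$. Therefore

$$R(\hat w)-R(\bar w)\le\rho(m+2\gamma)\sqrt\Gamma-\tfrac\lambda2c\,\Gamma+\gamma\le\frac{\rho^2(m+2\gamma)^2}{2\lambda c}+\gamma .$$

The right side tends to $\epsilon_{\rm sparse}(C)$ as $c\to C$ and $\gamma\to0$. $\square$

### A.4. Proof of Theorem 2.3

Let $s=\lfloor Ck\rfloor$, and let $w$ minimize $P(w)=R(w)+\rho(m+2\gamma)\|w\|_1/\sqrt s$. If $w=0$, put $\hat w=0$. Otherwise let $\hat w$ be the average of $s$ independent vectors, each equal to $\operatorname{sgn}(w_j)\|w\|_1$ times the $j$th unit vector with probability $|w_j|/\|w\|_1$.

Put $\sigma=\|w\|_1/\sqrt s$. For each $x$, the variable $\langle\hat w-w,x\rangle$ is a sum of independent centered terms bounded by $2\sigma/\sqrt s$, with total variance at most $\sigma^2$. For large $k$, Lemma B.1 and (A.1) show that $R(\hat w)\le P(w)$ with probability at least $\gamma^2/2$.

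Let $b=\|\bar w\|_2$, $\mu=\rho(m+2\gamma)\sqrt{k/s}$ and $e=\mu\sqrt{2\Delta/\lambda}$. For $t\in[0,1)$, strong convexity and $\|\bar w\|_1\le b\sqrt k$ give

$$P(w)-R(\bar w)\le P(t\bar w)-R(\bar w)\le(1-t)\Delta-\tfrac\lambda2t(1-t)b^2+t\mu b\le(1-t)\Delta+\frac{te^2}{4\Delta(1-t)},$$

where the last step maximizes over $b$. Choose $t=\max\{0,1-e/(2\Delta)\}$. The bound becomes $e-e^2/(4\Delta)$ if $e\le2\Delta$, and $\Delta$ otherwise. In both cases it equals $\min_{0\le t\le1}(te+(1-t)^2\Delta)$, which tends to $\epsilon_{\rm supp}(C)$ as $\gamma\to0$ and $k\to\infty$. $\square$

### A.5. Proof of Lemma 3.1

(a) Put $\beta=\lambda(C-1)$. The condition $\epsilon_{\rm reg}(C)=0$ says that

$$\mathbb E\ell(a+\sigma g)-\ell(a)\le\beta\sigma^2/2\quad\text{for all }a,\sigma.$$

If $\ell'$ is $\beta$-Lipschitz, this follows from Taylor's formula. Conversely, the inequality is preserved when $\ell$ is convolved with a smooth density of compact support. Letting $\sigma\to0$ shows that each such convolution has second derivative in $[0,\beta]$. Shrinking the support of the density shows that $\ell'$ is $\beta$-Lipschitz.

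(b) Let $\nu$ be the finite measure $\ell''$, and let $\Psi(u)=\mathbb E(g-|u|)_+$. Then

$$\mathbb E\ell(a+\sigma g)-\ell(a)=\sigma\int\Psi\Big(\frac{t-a}\sigma\Big)\,\nu(dt).$$

Consequently,

$$h\Psi(0)\ \le\ \frac{\omega(\sigma)}\sigma\ \le\ \Psi(0)\sup_a\nu([a-\sqrt\sigma,a+\sqrt\sigma])+2\rho\,\Psi(\sigma^{-1/2}).$$

As $\sigma\to0$ the supremum tends to the largest atom $h$, so $\omega(\sigma)/\sigma\to h/\sqrt{2\pi}$. Only $\sigma\le2\rho/(\lambda(C-1))$ matters in the definition of $\epsilon_{\rm reg}(C)$, and the claim follows. $\square$

### A.6. Proof of Theorem 4.4

We may assume that $\rho=1$ and $\delta<1$. Fix a rational $\alpha\in(0,\delta/5]$ and let $\eta=\alpha/4$. Choose $\beta>0$ such that

$$\beta+\frac{\sqrt\beta}{\alpha\eta}\le\frac\alpha2,\tag{A.3}$$

and let $Q=\lceil4C/\beta^2\rceil$. Let $T$ be given by Lemma B.3 for this $\alpha$.

*Label Cover.* An instance is a bipartite multigraph, regular on each side, with an alphabet $\Sigma$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of the left endpoint $u$ to the label of $v$.

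We use the following consequence of the PCP and parallel repetition theorems [3, 16, 7]. For every $\varepsilon_0>0$ there are a fixed alphabet and a polynomial-time reduction from 3SAT with two properties. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\varepsilon_0$ fraction. We take $\varepsilon_0=\beta^2/(2Q^2)$.

Suppose the left and right sides have $n_1$ and $n_2$ vertices. Replace each left vertex by $jn_2$ copies, each right vertex by $jn_1$ copies, and each edge by all pairs of copies of its endpoints. The optimum is unchanged, as one sees by choosing a random copy of each vertex. The new graph is regular and bipartite, so its edges can be partitioned into perfect matchings in polynomial time. Let $k$ be its number of vertices, with the constant $j$ chosen so that $k\ge\max\{k_0,\alpha^{-8}\}$.

*The distribution.* There is one feature for each pair of a vertex and a label, and one block for each vertex. Choose one of the matchings uniformly, and let $e(v)$ be its edge at $v$.

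Independently, choose $T$-wise independent uniform signs $\xi_{e,a}$ and $\zeta_v$, indexed by edge–label pairs and by vertices. A sample space of polynomial size suffices [1]. Multiply all of these signs by one further independent sign, so that their joint law is symmetric. Let $\bar\zeta$ be the average of the $\zeta_v$, and put

$$z_{v,a}=\eta(\zeta_v-\bar\zeta)+(1-2\eta)\cdot\begin{cases}\xi_{e(v),\,\pi_{e(v)}(a)}&\text{if }v\text{ is on the left},\\-\xi_{e(v),\,a}&\text{if }v\text{ is on the right}.\end{cases}$$

Then $|z_{v,a}|\le1$.

*Satisfiable formulas.* Let $F$ correspond to a labeling that satisfies all edges. The $\xi$ terms cancel on each edge of the matching, and the terms $\zeta_v-\bar\zeta$ sum to zero. This proves (a).

*Unsatisfiable formulas.* If $\langle w,\mathbf 1\rangle=0$, then (b) is Jensen's inequality. Otherwise, by symmetry and scaling, assume that $\langle w,\mathbf 1\rangle=k$. Then $\sigma\sqrt s=k$ and $\sigma\le\sqrt k$.

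Put $W_v=\sum_aw_{v,a}$. Given the matching, $\langle w,z\rangle$ is a linear combination of the signs, in which $\zeta_v$ has coefficient $\eta(W_v-1)$. If $\sum_v(W_v-1)^2\ge k/(\alpha\eta)^2$, then Lemma B.3(i) applies for every matching, and (b) follows. We may therefore assume that

$$\sum_v(W_v-1)^2<\frac k{(\alpha\eta)^2}.\tag{A.4}$$

Let $S_v=\{a:w_{v,a}\ne0\}$. Call $e=(u,v)$ *good* if $|S_u|,|S_v|\le Q$ and $\pi_e(S_u)\cap S_v=\emptyset$, and *bad* otherwise.

At most a $C/Q$ fraction of the vertices have $|S_v|>Q$, and they meet at most a $2C/Q$ fraction of the edges. Every other bad edge is satisfied with probability at least $Q^{-2}$ when labels are drawn uniformly from the nonempty sets $S_v$. The fraction of bad edges is thus at most $2C/Q+Q^2\varepsilon_0\le\beta^2$. By Markov's inequality, with probability at least $1-\beta$, at most a $\beta$ fraction of the edges in the matching are bad.

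Fix such a matching. At most $\beta k$ vertices lie on its bad edges. By (A.3), (A.4) and the Cauchy–Schwarz inequality, their values $W_v$ sum to at most $\alpha k/2$. The values at the remaining vertices therefore sum to at least $(1-\alpha/2)k$.

On a good edge $e=(u,v)$ of the matching, the coefficient of $\xi_{e,b}$ is

$$(1-2\eta)\Big(\sum_{a:\pi_e(a)=b}w_{u,a}-w_{v,b}\Big).$$

For each $b$, at least one of the two terms vanishes. The absolute values of these coefficients therefore sum to at least $(1-2\eta)(|W_u|+|W_v|)$. Over all good edges they sum to at least

$$(1-\alpha/2)^2k\ \ge\ (1-\alpha)\sigma\sqrt s .$$

At most $s$ of these coefficients are nonzero, since each weight contributes to only one of them. Lemma B.3(ii) now gives a conditional expectation of at least $\mathbb E\varphi(\sigma g)-4\alpha\sigma$.

For the remaining matchings, Jensen's inequality gives at least $\varphi(0)\ge\mathbb E\varphi(\sigma g)-\sigma$. After averaging over matchings, the deficit is at most $(4\alpha+\beta)\sigma\le\delta\sigma$. $\square$

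### A.7. Proof of Theorem 4.1

We first give a criterion that applies to any loss.

**Lemma A.2.** *Fix a label $y$, a real number $a$ and $\sigma>0$. Let $\varphi=L(\cdot,y)$ and*

$$p=\mathbb E\,\varphi'(a+\sigma g),\qquad q=\mathbb E[g\,\varphi'(a+\sigma g)].$$

*Suppose that $p\ne0$ and that, for some $b\in[0,1]$,*

$$a=-\frac{b^2p}\lambda-\frac{\sigma(q+\lambda\sigma)}p.\tag{A.5}$$

*Then $(C,\epsilon)$ is NP-hard for $R_\lambda$ whenever $\epsilon<\mathbb E\varphi(a+\sigma g)-\varphi(a)-\frac\lambda2(C-1)\sigma^2$.*

*Proof.* Put $A=-(q+\lambda\sigma)/p$ and $u_0=-bp/\lambda$, so that $a=bu_0+A\sigma$. The function

$$J(u,t)=\mathbb E\,\varphi\big(bu+t(A+g)\big)+\tfrac\lambda2(u^2+t^2)$$

is $\lambda$-strongly convex. Its partial derivatives at $(u_0,\sigma)$ are $bp+\lambda u_0=0$ and $Ap+q+\lambda\sigma=0$. Hence this point is its minimizer.

Apply Theorem 4.4 with $2C$ in place of $C$. Use reference sparsity $k+1$, and let $s=C(k+1)$. Every example has label $y$ and feature vector

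$$x=\Big(b,\ (1-\delta)z+\frac A{\sqrt s}\mathbf 1\Big),$$

which lies in $[-1,1]^{d+1}$ for large $k$.

If the formula is satisfiable, put weight $u_0$ on the first feature and $\sigma\sqrt s/k$ on each feature of $F$. Every prediction equals $a$, and the objective is

$$\varphi(a)+\tfrac\lambda2\big(u_0^2+\sigma^2s/k\big).\tag{A.6}$$

If it is not, consider any predictor $(u,w)$ with $\|w\|_0\le s$, and let $t=\langle w,\mathbf 1\rangle/\sqrt s$. Then $\|w\|_2^2\ge t^2$, and the prediction is $bu+At+(1-\delta)\langle w,z\rangle$. By Theorem 4.4(b), the Lipschitz property and strong convexity, the objective is at least

$$J(u,t)-2\delta\rho|t|\ \ge\ J(u_0,\sigma)-2\delta\rho\sigma-\frac{2\delta^2\rho^2}\lambda.\tag{A.7}$$

As $\delta\to0$ and $k\to\infty$, the difference between the right side of (A.7) and the value (A.6) tends to the bound in the statement. $\square$

*Residual losses.* Since $0<\epsilon<\epsilon_{\rm reg}(C)$, there are $\sigma>0$ and $a_0$ with

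$$\mathbb E\ell(a_0+\sigma g)-\ell(a_0)-\tfrac\lambda2(C-1)\sigma^2>\epsilon .$$

In particular $\ell$ is not affine, so $p=\mathbb E\ell'(a_0+\sigma g)$ is strictly increasing in $a_0$. Perturbing $a_0$ if necessary, we obtain $p\ne0$. Take $b=0$ and $q=\mathbb E[g\ell'(a_0+\sigma g)]$, define $a$ by (A.5), and set $y=a-a_0$. Lemma A.2 applies.

*Hinge loss.* Increasing $C$ only makes the task easier, so we may assume that $\epsilon<\epsilon_*\le1/8$, where $\epsilon_*=\epsilon_{\rm reg}(C)$. Take $y=a=1$. Then $p=-1/2$ and $q=1/\sqrt{2\pi}$. With $\sigma=q/(\lambda(C-1))$, the bound in Lemma A.2 equals $\epsilon_*$, and (A.5) reads

$$b^2=2\lambda\,(1-4\epsilon_*-16\pi\lambda\epsilon_*^2).$$

The right side lies in $[0,1]$ when $\lambda\le1/2$ and $\epsilon_*\le1/8$. $\square$

### A.8. Proofs of Theorem 4.2 and Theorem 4.3

By scaling the loss, assume that $\rho=1$. Fix a small $\delta>0$. For a number $b>0$ chosen below, put

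$$K=\frac{6b}\delta,\qquad p=\frac{\lambda K}{1-\delta}.$$

Let $U$ be uniform on $[-K,K]$. Let $\chi$ be an independent vector of 4-wise independent uniform signs, from a sample space of polynomial size. Define

$$H(u)=p\,\big(\mathbb E|\langle u,\chi\rangle-U|-K/2\big).$$

By Lemma B.4, $H$ is $\lambda$-strongly convex on the ball of radius $3b$, and

$$\tfrac\lambda2\min\{\|u\|_2,3b\}^2\ \le\ H(u)\ \le\ \frac{\lambda\|u\|_2^2}{2(1-\delta)}.\tag{A.8}$$

In both proofs, $z$ comes from Theorem 4.4 and $s=Ck$. For satisfiable formulas, $\bar w$ has weight $b/\sqrt k$ on each feature of $F$, so $\|\bar w\|_2=b$ and $\langle\bar w,z\rangle=0$.

For any $w$, write $t=\langle w,\mathbf 1\rangle/(b\sqrt k)$. For unsatisfiable formulas and $\|w\|_0\le Ck$, Theorem 4.4(b) gives

$$\mathbb E|\langle w,z\rangle|\ \ge\ (m-\delta)\,|t|\,b/\sqrt C.\tag{A.9}$$

*Proof of Theorem 4.2.* Let $b=m/(\lambda\sqrt C)$ and $D=2b$. Then $p\le\delta$ once $C$ exceeds a constant that depends only on $\delta$. Take $k\ge\delta^{-2}$ and $\chi\in\{\pm1\}^d$. The example $(x,y)$ is

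- $(z,0)$ with probability $1-\delta-p$;
- $(\mathbf 1/(\delta\sqrt k),\ b/\delta)$ with probability $\delta$;
- $(\chi,U)$ with probability $p$.

The risk is given by

$$R(w)-pK/2=(1-\delta-p)\,\mathbb E|\langle w,z\rangle|+b\,|t-1|+H(w).$$

It is $\lambda$-strongly convex on $[d]$ within radius $D$.

For satisfiable formulas, the right side at $\bar w$ is at most $m^2/(2(1-\delta)\lambda C)$. For unsatisfiable formulas and $\|w\|_0\le Ck$, (A.9) bounds it from below by

$$\min_t\Big((1-2\delta)(m-\delta)\frac{|t|b}{\sqrt C}+b|t-1|\Big)=\frac{(1-2\delta)(m-\delta)m}{\lambda C}.$$

The difference is $(1-O(\delta))\,m^2/(2\lambda C)=(1-O(\delta))\,\epsilon_{\rm sparse}(C)$. It remains to choose $\delta$ small in terms of $\gamma$. $\square$

*Proof of Theorem 4.3.* Let $b=\sqrt{2(1-\delta)\Delta/\lambda}$. Then $p\le\delta$ once $\lambda\Delta$ is below a constant that depends only on $\delta$. Take $\chi\in\{\pm1\}^k$.

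With probability $1-p$, the example is $(z,0)$. With probability $p$, every feature in block $v$ equals $\chi_v$, and $y=U+\frac b{\sqrt k}\sum_v\chi_v$. Let $W\in\mathbb R^k$ list the sums of $w$ over the blocks. Then

$$R(w)-pK/2=(1-p)\,\mathbb E|\langle w,z\rangle|+H\Big(W-\frac b{\sqrt k}\mathbf 1\Big).$$

For satisfiable formulas, the right side vanishes at $\bar w$, so $\bar w$ is a global minimizer. By (A.8), $R(0)-R(\bar w)\le\Delta$. On vectors supported in $F$, the map $w\mapsto W$ is an isometry. Hence $R$ is $\lambda$-strongly convex on $F$ within radius $2b$, and $\bar w$ is admissible.

For unsatisfiable formulas, note that $\|W-\frac b{\sqrt k}\mathbf 1\|_2\ge|1-t|\,b$. If $\|w\|_0\le Ck$, then (A.8) and (A.9) bound the right side from below by

$$(1-\delta)\Big((m-\delta)\frac{|t|b}{\sqrt C}+\Delta\min\{|1-t|,3\}^2\Big).$$

The minimum over real $t$ is attained in $[0,1]$. Since $mb/\sqrt C=2\sqrt{(1-\delta)\Delta/(\pi\lambda C)}$, this minimum is at least $(1-O(\delta))\,\epsilon_{\rm supp}(C)$. Again choose $\delta$ small in terms of $\gamma$. $\square$

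## Appendix B. Technical Lemmas

**Lemma B.1.** *Let $Z$ be a sum of independent centered variables, each bounded by $\theta$ in absolute value, and let $\tau^2=\mathbb EZ^2$. For every $\rho$-Lipschitz $\varphi$,*

$$|\mathbb E\varphi(Z)-\mathbb E\varphi(\tau g)|\le\rho\theta .$$

*If $\varphi$ is also convex, then $t\mapsto\mathbb E\varphi(tg)$ is nondecreasing and $\rho$-Lipschitz on $[0,\infty)$.*

*Proof.* For independent centered summands $X_i$ with $\tau>0$, the mean central limit theorem [10] bounds the difference by $\rho\sum_i\mathbb E|X_i|^3/\tau^2$. This is at most $\rho\theta$. The function $t\mapsto\mathbb E\varphi(tg)$ is even, convex and $m\rho$-Lipschitz, which gives the second claim. $\square$

The next lemma is a qualitative form of a standard fact about limited independence; compare [6].

**Lemma B.2.** *For every $\varepsilon>0$ there is $T$ with the following property. If $\xi$ consists of $T$-wise independent uniform signs and $\xi^*$ of independent ones, then*

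$$|\mathbb E\varphi(\langle c,\xi\rangle)-\mathbb E\varphi(\langle c,\xi^*\rangle)|\le\varepsilon\|c\|_2$$

*for every vector $c$, in any dimension, and every $1$-Lipschitz $\varphi$.*

*Proof.* Otherwise there are counterexamples with $\|c\|_2=1$ and $T\to\infty$. Call the two sums $Z_T$ and $Z_T^*$. Since $\mathbb Ee^{tZ_T^*}\le e^{t^2/2}$, a subsequence of $Z_T^*$ converges, in distribution and in all moments, to a law that is determined by its moments.

The first $T$ moments of $Z_T$ and $Z_T^*$ agree, so $Z_T$ has the same limit along this subsequence. Both sequences have bounded second moments, and therefore converge in the Wasserstein-1 distance. This is a contradiction. $\square$

**Lemma B.3.** *For every $\alpha\in(0,1/2)$ there is $T\ge4$ with the following property. Let $\xi$ consist of $T$-wise independent uniform signs with a symmetric joint law. Let $\sigma>0$ and $s\ge\alpha^{-8}$. Suppose that either*

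*(i) $\|c\|_2\ge\sigma/\alpha$, or*

*(ii) $\sum_{i\in I}|c_i|\ge(1-\alpha)\sigma\sqrt s$ for some set $I$ with $|I|\le s$.*

*Then $\mathbb E\varphi(\langle c,\xi\rangle)\ge\mathbb E\varphi(\sigma g)-4\alpha\sigma$ for every convex $1$-Lipschitz $\varphi$.*

*Proof.* Let $Z=\langle c,\xi\rangle$, and suppose first that (i) holds. Since $\mathbb EZ^4\le3\|c\|_2^4$, Hölder's inequality gives $r:=\mathbb E|Z|\ge\|c\|_2/\sqrt3$. By symmetry and Jensen's inequality,

$$\mathbb E\varphi(Z)\ge\tfrac12\big(\varphi(r)+\varphi(-r)\big).$$

By convexity, the right side is at least $\mathbb E\varphi(X)$ for every centered $X$ with values in $[-r,r]$. Take $X$ to be $\sigma g$ clipped to this interval. Clipping changes the expectation by at most $\mathbb E(\sigma|g|-r)_+\le\sigma^2/(4r)\le\alpha\sigma$, which proves the claim in this case.

Now suppose that (ii) holds and $\|c\|_2<\sigma/\alpha$. By Lemma B.2 with $\varepsilon=\alpha^2$, we may pass to independent signs at a cost of $\alpha\sigma$.

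The coefficients larger than $\alpha\sigma$ in absolute value have total absolute value at most

$$\frac{\|c\|_2^2}{\alpha\sigma}\le\frac\sigma{\alpha^3}\le\alpha\sigma\sqrt s .$$

Remove their indices from $I$. By the Cauchy–Schwarz inequality, the coefficients remaining in $I$ have Euclidean norm $\sigma'\ge(1-2\alpha)\sigma$.

By Jensen's inequality, dropping all other terms of the independent sum cannot increase the expectation. By Lemma B.1, the expectation for the remaining sum is at least

$$\mathbb E\varphi(\sigma'g)-\alpha\sigma\ \ge\ \mathbb E\varphi(\sigma g)-3\alpha\sigma .$$

Adding the earlier cost of $\alpha\sigma$ completes the proof. $\square$

**Lemma B.4.** *Let $\chi$ consist of 4-wise independent uniform signs, let $U$ be independent and uniform on $[-K,K]$, and let $\delta\in(0,1)$. The convex function $H_0(u)=\mathbb E|\langle u,\chi\rangle-U|-K/2$ is $\frac{1-\delta}K$-strongly convex on $\{\|u\|_2\le\delta K/2\}$, and*

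$$\frac{1-\delta}{2K}\min\{\|u\|_2,\delta K/2\}^2\ \le\ H_0(u)\ \le\ \frac{\|u\|_2^2}{2K}.$$

*Proof.* The function $\mathbb E|t-U|-K/2$ equals $t^2/(2K)$ for $|t|\le K$, and $|t|-K/2$ otherwise. This gives the upper bound, and shows that $H_0$ is continuously differentiable and piecewise quadratic.

At almost every point $u$ of a line with unit direction $v$, the second derivative of $H_0$ along the line is

$$\frac1K\mathbb E\big[\langle v,\chi\rangle^2\,\mathbb 1\{|\langle u,\chi\rangle|<K\}\big]\ \ge\ \frac1K\Big(1-\sqrt3\,\frac{\|u\|_2}K\Big).$$

Here we used the Cauchy–Schwarz inequality, the bound $\mathbb E\langle v,\chi\rangle^4\le3$, and Chebyshev's inequality. This proves strong convexity on the ball. Since $H_0$ attains its minimum value $0$ at the origin, the lower bound follows inside the ball. It extends outside the ball because $H_0$ is nondecreasing along rays. $\square$
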